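# A Short Convergence Proof for the Liu–Li Variants of Cauchy's Method

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Liu and Li for their variants of Cauchy's method, with parameters $a,b,c$ and truncation degree $m\ge1$. Let $\alpha$ be a simple zero of a $C^3$ function $f$, and assume $a+cf'(\alpha)+bf'(\alpha)^2\neq0$. Then the methods converge locally with order at least three, and with order at least four in two special cases. The proof uses one tangent-line approximation of $f(x)/(x-\alpha)$. The condition on the parameters is tacit in the original proof, and the theorem is false without it.

## 1. Introduction

Let $I$ be an open interval and $f:I\to\mathbb R$. We study iterations that approximate a root $\alpha$ of

$$f(x)=0 \tag{1.1}$$

at which $f'(\alpha)\ne0$. Newton's method subtracts $f(x_n)/f'(x_n)$ from the current iterate. Cauchy's method reaches order three by rescaling this correction:

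$$x_{n+1}=x_n-\frac{2}{1+\sqrt{1-2L_f(x_n)}}\,\frac{f(x_n)}{f'(x_n)},\qquad L_f=\frac{ff''}{f'^2}. \tag{1.2}$$

Liu and Li [1] removed the second derivative and the square root from (1.2), and obtained a three-parameter family. To prove their convergence theorem [1, Theorem 2.1], they expand $f$ and $f'$ at $\alpha$ through degree four and combine the series in 29 numbered formulas.

Shorter routes are available from work on related methods. Let $t$ be the ratio of the values of $f$ after and before a Newton step. It is known that multiplying the Newton correction by $1+t+2t^2+O(t^3)$ gives order four. For multipliers depending on $t$ alone, this is the weight-function criterion of Chun [2] and of Petković and Petković [3]. Its usual proof again divides and composes Taylor series at $\alpha$; see [4, Theorem 1]. The closest result to ours is the version for general multipliers by Zhanlav, Ulziibayar and Chuluunbaatar [5]. Their approach, which we describe from memory, eliminates $f''$ between expansions of two residuals and arrives at a quadratic equation for the multiplier. One member of the Liu–Li family can also be treated by inverse Hermite interpolation [6, 7].

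We do not claim this criterion as new, and we do not assume it. Our contribution is a direct derivation. Write $f(x)=(x-\alpha)g(x)$, and suppose that a Newton step multiplies $x-\alpha$ by $r$. In the tangent-line approximation, the same step multiplies $g$ by $1-r$. Hence $t$ is $r(1-r)$ up to a cubic error, and the theorem follows. No higher Taylor coefficient has to be computed or eliminated, no equation has to be solved, and no inverse function or interpolation remainder is needed.

Factoring out the root is a classical device. In particular, the splitting of $t$ into these two factors occurs in the symbolic computation of [8, Section 4.2], where $g$ is expanded at $\alpha$. The saving here comes from linearizing $g$ at the current iterate.

Section 2 defines the methods and contains the whole proof. Section 3 gives error constants and examines related and degenerate cases. Section 4 checks the results on an example, and Section 5 concludes.

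## 2. The Methods and Convergence Analysis

For $x\ne\alpha$ near $\alpha$, put

$$p=f'(x),\qquad u=\frac{f(x)}{p},\qquad w=x-u,\qquad t=\frac{f(w)}{f(x)}.$$

Given $a,b,c\in\mathbb R$, let $Q(s)=a+cs+bs^2$. The substitute for $L_f(x)$ in [1, (2.8)] is

$$K=\frac{2(a+bp^2+cp)f(x)f(w)}{af(x)^2+bp^2[f(x)-f(w)]^2+cpf(x)[f(x)-f(w)]}=\frac{2t\,Q(p)}{Q(p-pt)}, \tag{2.1}$$

where the second form comes from cancelling $f(x)^2$. The methods [1, (2.13)] are $x_{n+1}=\Phi(x_n)$, with

$$\Phi(x)=x-uH_m(K),\qquad H_m(K)=\sum_{j=0}^m\binom{1/2}{j+1}(-1)^j2^{j+1}K^j. \tag{2.2}$$

Thus $H_m$ is the series $1+\frac12K+\frac12K^2+\frac58K^3+\cdots$ truncated at degree $m$. The iteration stops if it reaches $\alpha$. A convergent iteration has *order at least* $q$ if $|x_{n+1}-\alpha|\le C|x_n-\alpha|^q$ for some constant $C$.

**Theorem 2.1.** *Let $\alpha\in I$ be a simple zero of $f\in C^3(I)$, let $m\ge1$, and assume $Q(f'(\alpha))\ne0$. For every $x_0$ close enough to $\alpha$, the iteration (2.2) is well defined and converges to $\alpha$ with order at least three. The order is at least four if $m=1$ and $a=c=0$, or if $m\ge2$ and $b=c=0$.*

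The hypothesis on $Q$ is not printed in the statement in [1], but the proof there divides by $Q(f'(\alpha))$; see [1, (2.33)]. Section 3 shows that it cannot be dropped. In the two fourth-order cases it says only that the remaining parameter is nonzero, which is needed for $K$ to be defined.

*Proof.* Let $e=x-\alpha$. All estimates are for $x\to\alpha$. Write $f(x)=e\,g(x)$, where $g(x)=\int_0^1f'(\alpha+s(x-\alpha))\,ds$ is $C^2$ and $g(\alpha)=f'(\alpha)\neq0$.

Put $r=e\,g'(x)/p=O(e)$. From $p=g(x)+e\,g'(x)$ and $u=e\,g(x)/p$ we have the exact identities

$$u=(1-r)e,\qquad w-\alpha=re,\qquad u\,g'(x)=r\,g(x). \tag{2.3}$$

The tangent line of $g$ at $x$ gives $g(w)=g(x)-u\,g'(x)+O(u^2)=(1-r)g(x)+O(e^2)$. Hence

$$t=r\,\frac{g(w)}{g(x)}=r-r^2+O(e^3). \tag{2.4}$$

In particular $t=O(e)$ and $t^2=r^2+O(e^3)$, so

$$\frac eu=\frac1{1-r}=1+r+r^2+O(e^3)=1+t+2t^2+O(e^3). \tag{2.5}$$

We compare this with the multiplier $H_m(K)$. Both $Q(p)$ and $Q(p-pt)$ tend to $Q(f'(\alpha))\ne0$. So $K$ is defined for $x\neq\alpha$ near $\alpha$, and $\lambda=pQ'(p)/Q(p)$ is bounded. Since $Q(p-pt)=Q(p)(1-\lambda t+O(t^2))$, formula (2.1) gives $K/2=t+\lambda t^2+O(e^3)$. Therefore

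$$H_m(K)=1+t+(\lambda+\delta)t^2+O(e^3), \tag{2.6}$$

where $\delta=0$ for $m=1$ and $\delta=2$ for $m\ge2$. Subtract (2.6) from (2.5) and multiply by $u$:

$$\Phi(x)-\alpha=(2-\lambda-\delta)\,u\,t^2+O(e^4). \tag{2.7}$$

The right side is $O(e^3)$. On a small interval centered at $\alpha$ it is therefore at most $|e|/2$ in absolute value. Iterates that start in this interval stay in it and converge with order at least three.

If $m=1$ and $a=c=0$, then $Q(s)=bs^2$, so $\lambda=2$ and $\delta=0$. If $m\ge2$ and $b=c=0$, then $Q$ is constant, so $\lambda=0$ and $\delta=2$. In both cases (2.7) gives $\Phi(x)-\alpha=O(e^4)$. ∎

## 3. Special Cases

The proof above does not depend on this section. We keep its notation, assume that $f\in C^3(I)$ and that $\alpha$ is a simple zero, and write $c_k=f^{(k)}(\alpha)/(k!\,f'(\alpha))$.

**(1°) The fourth-order error constants.** The proof in [1] establishes "order four" in the sense of an $O(e^4)$ bound. Our argument also yields the leading coefficient.

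We have $g'(\alpha)/g(\alpha)=c_2$ and $g''(\alpha)/(2g(\alpha))=c_3$. Thus $r=c_2e+o(e)$, and keeping the Lagrange remainder in (2.4) gives $t=r-r^2+c_2c_3e^3+o(e^3)$. It follows that $t+2t^2+5t^3=r+r^2+r^3+c_2c_3e^3+o(e^3)$, and so

$$\frac eu=1+t+2t^2+5t^3-c_2c_3e^3+o(e^3).$$

If $a=c=0\ne b$, then $K=2t/(1-t)^2$. If $b=c=0\ne a$, then $K=2t$. In the fourth-order cases of Theorem 2.1 we therefore have $H_m(K)=1+t+2t^2+\eta t^3+O(t^4)$, where $\eta=3$ for $m=1$, $\eta=0$ for $m=2$, and $\eta=5$ for $m\ge3$. Hence

$$\Phi(x)-\alpha=\big((5-\eta)c_2^3-c_2c_3\big)e^4+o(e^4). \tag{3.1}$$

The order is exactly four whenever this coefficient is nonzero. The coefficient agrees with the one found in [4, Theorem 1].

**(2°) The companion families.** Assume $Q(f'(\alpha))\ne0$. The proof of (2.7) applies to any multiplier of the form $1+K/2+\delta K^2/4+O(K^3)$.

The multiplier $2/(1+\sqrt{1-2K})$ of [1, (2.9)] has $\delta=2$. So do the multipliers of [1, (2.11)] with $m\ge2$, in which the square root is replaced by its Taylor polynomial of degree $m$. These methods therefore have order at least three, and at least four when $b=c=0$.

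For $m=1$, the multiplier of [1, (2.11)] is $2/(2-K)$, which has $\delta=1$. The order is again at least three. With $a=c=0$, however, (2.7) gives $\Phi(x)-\alpha=-c_2^2e^3+o(e^3)$. So the method [1, (3.12)], listed there as fourth-order, has order exactly three when $f''(\alpha)\ne0$.

**(3°) Degenerate parameters.** Suppose that $Q\not\equiv0$ has a zero of multiplicity $\nu\in\{1,2\}$ at $p_0=f'(\alpha)$. Suppose also that, for some $k\ge2$, we have $f\in C^k(I)$, $c_k\ne0$, and $c_j=0$ for $2\le j<k$.

Put $h=c_ke^{k-1}$, and let $\sim$ mean that the ratio of the two sides tends to $1$. Taylor's formula gives $p-p_0\sim kp_0h$ and $g(x)-p_0\sim p_0h$. Relations (2.3) and (2.4) do not involve $Q$, so

$$t\sim r=1-\frac{g(x)}p\sim(k-1)h,\qquad p-pt-p_0\sim p_0h.$$

Thus $Q(p-pt)\ne0$ for small $e\ne0$, and $Q(p)/Q(p-pt)\to k^\nu$. By (2.1), $K/2\sim k^\nu(k-1)h$. For every $m\ge1$ we obtain

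$$\Phi(x)-\alpha=e\big(r-K/2+O(h^2)\big)\sim(1-k^\nu)(k-1)c_ke^k. \tag{3.2}$$

The order is exactly $k$. Cubic convergence therefore survives when $k\ge3$ and fails when $f''(\alpha)\ne0$. If there is no such $k$, the method need not be defined: for affine $f$ with $Q(p_0)=0$, formula (2.1) reads $0/0$.

## 4. Numerical Examples

Take $f(x)=x+x^2$ and $\alpha=0$, so that $c_2=1$ and $c_3=0$. Here $g(x)=1+x$ equals its tangent line. Hence $t=r(1-r)$ exactly, with $r=x/(1+2x)$, and one step can be computed in closed form. Table 1 gives the results. Its last column uses $x_0=1/98$, for which $r=0.01$.

**Table 1:** One step of (2.2) for $f(x)=x+x^2$.

| $m$ | $(a,b,c)$ | $\Phi(x)/x$ | Leading term of $\Phi(x)$ | $x_1/x_0$ |
|---|---|---|---|---|
| 1 | $(1,0,0)$ | $r^2(2-r)$ | $2x^3$ | $1.99\times10^{-4}$ |
| 1 | $(0,1,0)$ | $r^3(2-2r+r^2)/(1-r+r^2)^2$ | $2x^4$ | $2.02\times10^{-6}$ |
| 2 | $(1,0,0)$ | $r^3(5-6r+2r^2)$ | $5x^4$ | $4.94\times10^{-6}$ |
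| 1 | $(-1,0,1)$ | $-r(1-5r+2r^2)/(1+r)$ | $-x^2$ | $-9.41\times10^{-3}$ |

The first row agrees with (2.7), and the next two agree with (3.1). In the last row $Q(f'(0))=0$, and the convergence is only quadratic, as (3.2) predicts.

## 5. Conclusions

For a simple zero of a $C^3$ function with $Q(f'(\alpha))\ne0$, every assertion of the Liu–Li theorem follows from the single error formula (2.7). That formula rests on the product rule and one tangent line of $f(x)/(x-\alpha)$. The condition on $Q$ cannot be omitted: when a nonzero $Q$ vanishes at $f'(\alpha)$ and $f''(\alpha)\ne0$, the order is exactly two.
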